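\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{itheorem}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Short Proofs for Clustering Stable Instances of Euclidean $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-means instance is $\eps$-additive perturbation stable if its optimal
clustering stays optimal whenever each point moves by at most $\eps$ times the
largest distance between cluster means. Dutta, Vijayaraghavan and Wang proved
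that stable $2$-means instances can be solved exactly in time
$n^{O(1/\eps^8)}d$. We give a short, self-contained proof of this theorem, which
also lowers the running time to $n^{O(1/\eps^2)}d$. Translating the two clusters
rigidly shows that the differences between their points have angular margin
$2\eps$, and the perceptron bound applies to these differences directly. We also
derive the same authors' guarantees for separated instances with general $k$,
with and without outliers, from one inequality.
\end{abstract}

\section{Introduction}

Euclidean $k$-means is NP-hard already for two clusters~\cite{Das}, yet it is
routinely handled well in practice. One explanation is that meaningful instances
are \emph{stable}: small errors in the data do not change the best
clustering~\cite{BL,BBG}. Dutta, Vijayaraghavan and Wang~\cite{DVW} studied an
additive form of stability suited to Euclidean data. Their main theorem says that
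stable $2$-means instances can be solved exactly in polynomial time, with no
assumption on the dimension, the diameter or the cluster sizes.

Their algorithm enumerates the possible outputs of the perceptron. Most of its
analysis goes into a side issue: the perceptron finds hyperplanes through the
origin, while the hyperplane between the clusters has an unknown offset. This
note starts from the question: \emph{does the offset need to enter the analysis
at all?} It does not, if one works throughout with differences of points.

\subsection{Additive stability and the results of this note}

Let $D$ be the largest distance between two means of the optimal clustering. An
instance is $\eps$-additive perturbation stable ($\eps$-APS) if this clustering
remains optimal however the points are moved, each by at most $\eps D$.

\begin{itheorem}[cf.\ {\cite[Theorem 4.1]{DVW}}]
The optimal clustering of an $\eps$-APS $2$-means instance can be found
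deterministically in time $n^{O(1/\eps^2)}d$.
\end{itheorem}

\paragraph{Differences of points.}
The whole proof consists of Lemma~\ref{lem:angle} and Section~\ref{sec:two}. The
lemma says that for $x$ in the first cluster and $y$ in the second, the angle
between $x-y$ and the difference of the means has cosine at least $2\eps$. By the
perceptron bound, some sum of at most $1/(4\eps^2)$ normalized differences
therefore ranks one cluster entirely above the other. It remains to try every
such sum and every place to cut the ranking.

The proof in~\cite{DVW} uses a perturbation that singles out four points of a
cluster, so smaller clusters require a second algorithm. It then centers the
data, guesses two points whose distance supplies a length scale, and lifts the
instance to $\R^{d+1}$ at that scale. A chain of estimates (Lemmas 4.5, 4.6 and
A.1--A.4 there) shows that the lifted instance has margin $\Omega(\eps^4)$. None
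of these steps is needed here.

\paragraph{General $k$ and outliers.}
For general $k$, the paper~\cite{DVW} assumes $(\rho,\Delta,\eps)$-separation.
This means that any two clusters lie in opposite cones of half-angle
$\arctan(1/\eps)$, whose apexes are at distance $\Delta$ from the respective means
and at least $\rho$ from each other.

\begin{itheorem}[cf.\ {\cite[Theorems 5.2 and 6.2]{DVW}}]
If the clusters have comparable sizes and $\rho=\Omega(\Delta/\eps^2)$, the
optimal clustering of a $(\rho,\Delta,\eps)$-separated instance can be found in
time $\widetilde O(n^2kd)$. A variant of the algorithm tolerates adversarial
outliers.
\end{itheorem}

Sections~\ref{sec:general} and~\ref{sec:robust} prove both theorems for the
original algorithms, with the original dependence on the cluster sizes and the
number of outliers. The analyses in~\cite{DVW} use seven families of regions and
six lemmas for each theorem. We replace these by the single
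inequality~\eqref{eq:key}. Summed over a cluster, it bounds the average distance
to the mean. Inserted into the law of cosines, it shows that approximate means
classify every point correctly.

\subsection{Comparisons to earlier work}

The closest work is~\cite{DVW}, and we know of no other proof of its theorems.
The definitions and Algorithms~\ref{alg:general} and~\ref{alg:robust} come from
that paper. So does the plan of enumerating perceptron outputs and keeping the
cheapest clustering, for which its authors credit the influence of Blum and
Dunagan~\cite{BD}. Earlier, Ackerman and Ben-David~\cite{AB} studied additive
perturbations measured against the diameter of the data.

Lemma~\ref{lem:perceptron} is the classical bound of Block~\cite{Block} and
Novikoff~\cite{Nov}. Separating two sets through their difference set is also
standard, for instance in nearest-point algorithms for support vector
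machines~\cite{KSBM}. Our contribution is to see that additive stability controls
exactly the angular margin of this set. For the related problem of maximum-margin
clustering, Karnin et al.~\cite{KLLSW} use random hyperplanes to obtain running
time $n^{O(1/\theta^2)}$, where the margin $\theta$ is relative to the radius of
the data.

For general $k$ we use two familiar devices. Finding a dense core of each cluster
by Markov's inequality, and then locating it in a threshold graph, appears in the
work of Balcan, Blum and Gupta~\cite{BBG}. Passing from exact to approximate means
by the triangle inequality is done by Deshpande, Louis and
Singh~\cite[Section 2.1]{DLS} under multiplicative center proximity.
Lemma~\ref{lem:sep} shows that cone separation permits both. No result from the
literature is used without proof.

\section{Preliminaries}

An instance is a set $X\subset\R^d$ of $n\ge k\ge2$ points. A clustering is a
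partition of $X$ into $k$ nonempty parts. Its cost is the sum of the squared
distances from the points to the means of their parts. Replacing a mean by any
other center can only increase this sum.

As in~\cite{DVW}, the instance has a unique optimal clustering $C_1,\dots,C_k$,
and running times count operations on real numbers, including square roots. We
write $\mu_i$ for the mean of $C_i$, and put $D_{ij}=\norm{\mu_i-\mu_j}$ and
$D=\max_{i,j}D_{ij}$. The means are distinct: if $\mu_i=\mu_j$, then splitting
$C_i\cup C_j$ into one point other than $\mu_i$ and the rest would lower the cost.
When a pair $i\ne j$ is fixed, we write
\[
u=\frac{\mu_i-\mu_j}{D_{ij}},\qquad p=\frac{\mu_i+\mu_j}{2},
\]
and $v^\perp$ for the component of a vector $v$ orthogonal to $u$.

No point is strictly closer to another mean than to its own, since reassigning it
would lower the cost. Equivalently,
\begin{equation}\label{eq:voronoi}
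\inner{x-p,\mu_i-\mu_j}\ \ge\ 0\ \ge\ \inner{y-p,\mu_i-\mu_j}
\qquad(x\in C_i,\ y\in C_j).
\end{equation}
This applies equally to an optimal clustering of a perturbed instance, where
points may coincide and the optimum need not be unique.

\section{Stability notions and their geometry}

\subsection{Additive perturbation stability}

\begin{definition}[$\eps$-APS \cite{DVW}]
The instance $X$ is \emph{$\eps$-APS} if, whenever each point is moved by a
distance of at most $\eps D$, the moved copies of $C_1,\dots,C_k$ form an optimal
clustering of the moved points.
\end{definition}

Stability for one value of $\eps$ implies stability for all smaller values, so we
may assume that $\eps\le1/2$ when discussing $\eps$-APS instances.

\begin{lemma}\label{lem:angle}
Let $X$ be an $\eps$-APS $2$-means instance with $0<\eps\le1/2$, and let
$u=(\mu_1-\mu_2)/D$. Then
\[
\inner{x-y,u}\ge2\eps\norm{x-y}\qquad\text{for all }x\in C_1,\ y\in C_2.
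\]
\end{lemma}

\begin{proof}
Define vectors $c,e$ by $c+e=x-y$ and $c-e=\mu_1-\mu_2$. Given $s\in\R^d$ with
$\norm{s}\le2\eps D$, translate $C_1$ by $-s/2$ and $C_2$ by $s/2$. This subtracts
$s$ from both $x-y$ and $\mu_1-\mu_2$. The clustering remains optimal,
so~\eqref{eq:voronoi} gives
\[
0\le\inner{x-y-s,\ \mu_1-\mu_2-s}=\norm{c-s}^2-\norm{e}^2 .
\]
Thus the closed ball of radius $2\eps D$ about $0$ misses the open ball of radius
$\norm e$ about $c$. If $e\ne0$, this means that $\norm c-\norm e\ge2\eps D$. If
$e=0$, the same inequality holds because $\norm c=D$. Therefore
\[
\inner{x-y,\mu_1-\mu_2}=(\norm c-\norm e)(\norm c+\norm e)
\ge2\eps D\norm{c+e}=2\eps D\norm{x-y}. \qedhere
\]
\end{proof}

\subsection{$(\rho,\Delta,\eps)$-separation}

This subsection is needed only for general $k$.

\begin{definition}[Separation \cite{DVW}]
Let $\rho,\Delta>0$ and $0<\eps\le1$. The instance $X$ is
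\emph{$(\rho,\Delta,\eps)$-separated} if every pair $i\ne j$ satisfies
$D_{ij}\ge\rho+2\Delta$ and
\[
\eps\norm{(x-p)^\perp}\le|\inner{x-p,u}|-(D_{ij}/2-\Delta)
\qquad\text{for all }x\in C_i\cup C_j .
\]
\end{definition}

\begin{lemma}\label{lem:sep}
Let $X$ be $(\rho,\Delta,\eps)$-separated with $\rho\ge2\Delta$.
\begin{enumerate}
\item[(a)] Points of different clusters are at distance at least $\rho$.
\item[(b)] The average of $\norm{x-\mu_i}$ over $x\in C_i$ is at most
$3\Delta/\eps$.
\item[(c)] If $\norm{a_i-\mu_i}<\eps\rho/4$ for all $i$, then assigning each point
of $X$ to the nearest of $a_1,\dots,a_k$ yields $C_1,\dots,C_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i\ne j$ and $x\in C_i$, and put $v=x-\mu_i$ and $h=\Delta+\inner{v,u}$. Since
$\inner{x-p,u}\ge0$ by~\eqref{eq:voronoi}, separation says that
$\eps\norm{v^\perp}\le h$. In particular $h\ge0$, and
$\norm v\le\norm{v^\perp}+|h-\Delta|\le(2h+\Delta)/\eps$. That is,
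\begin{equation}\label{eq:key}
\eps\norm v\le3\Delta+2\inner{v,u}.
\end{equation}

(a) As $h\ge0$, we have $\inner{x-\mu_i,u}\ge-\Delta$. Symmetrically,
$\inner{y-\mu_j,u}\le\Delta$ for $y\in C_j$. Hence
$\inner{x-y,u}\ge D_{ij}-2\Delta\ge\rho$.

(b) Average~\eqref{eq:key} over $x\in C_i$. The vectors $v$ sum to zero.

(c) By~\eqref{eq:key} and $D_{ij}\ge4\Delta$,
\begin{align*}
\norm{x-\mu_j}^2&=\norm v^2+2D_{ij}\inner{v,u}+D_{ij}^2\\
&\ge\norm v^2+\eps D_{ij}\norm v+D_{ij}(D_{ij}-3\Delta)
\ \ge\ (\norm v+\eps D_{ij}/2)^2 .
\end{align*}
So $\norm{x-\mu_j}\ge\norm{x-\mu_i}+\eps\rho/2$, and the triangle inequality gives
$\norm{x-a_j}>\norm{x-a_i}$.
\end{proof}

\section{$k$-means clustering for $k=2$}\label{sec:two}

We now prove the main theorem.

\begin{theorem}\label{thm:two}
For $0<\eps\le1/2$, Algorithm~\ref{alg:two} returns the optimal clustering of every
$\eps$-APS $2$-means instance in time $O(n^{2+1/(2\eps^2)}d)$.
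\end{theorem}

\subsection{The perceptron bound}

\begin{lemma}[\cite{Block,Nov}]\label{lem:perceptron}
Let $U$ be a set of unit vectors, and let $u$ be a unit vector with
$\inner{z,u}\ge\gamma>0$ for all $z\in U$. Then some sum $w$ of at most
$1/\gamma^2$ elements of $U$, with repetition allowed, satisfies $\inner{w,z}>0$
for all $z\in U$.
\end{lemma}

\begin{proof}
Start from $w=0$. While some $z\in U$ has $\inner{w,z}\le0$, add it to $w$. Each
step increases $\inner{w,u}$ by at least $\gamma$ and $\norm w^2$ by at most $1$.
After $t$ steps $t\gamma\le\norm w\le\sqrt t$, so $t\le1/\gamma^2$.
\end{proof}

\subsection{A clustering algorithm based on differences}

\begin{algorithm}\label{alg:two}
Input: $X$ and $\eps$. Put $T=\lfloor1/(4\eps^2)\rfloor$.
\begin{enumerate}
\item Enumerate all sums $w$ of at most $T$ vectors of the form
$(x-y)/\norm{x-y}$, where $x,y\in X$ are distinct.
\item For each $w$ and each $b\in X$, split $X$ into
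$\{x:\inner{w,x}\ge\inner{w,b}\}$ and its complement.
\item Return the cheapest of these splits that has two nonempty parts.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:two}}

By Lemma~\ref{lem:angle}, the set $U=\{(x-y)/\norm{x-y}:x\in C_1,\ y\in C_2\}$
satisfies the hypothesis of Lemma~\ref{lem:perceptron} with $\gamma=2\eps$. So one
of the enumerated sums $w$ has $\inner{w,x}>\inner{w,y}$ for all $x\in C_1$ and
$y\in C_2$. For this $w$, and $b\in C_1$ minimizing $\inner{w,b}$, the split is
$C_1,C_2$. It is the unique optimum, so the algorithm returns it.

There are at most $2n^{2T}$ sums, and each is obtained from a shorter one in time
$O(d)$. Each gives $n$ splits, and the cost of a split is computed in time
$O(nd)$. The total is $O(n^{2T+2}d)$. \qed

\section{$k$-means clustering for general $k$}\label{sec:general}

Let $G_r$ be the graph that joins two input points when their distance is less than
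$r$. Following~\cite{DVW}, say that $X$ has \emph{balance parameter} $\beta$ if
$\max_i|C_i|<\beta\min_i|C_i|$.

\begin{algorithm}[\cite{DVW}]\label{alg:general}
Input: $X$ and $k$.
\begin{enumerate}
\item For each distance $r$ between two points of $X$ such that $G_r$ has at least
$k$ components, compute the means $a_1,\dots,a_k$ of the $k$ largest components,
and assign every point to the nearest $a_i$. Break ties by a fixed rule.
\item Return the cheapest clustering obtained.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $X$ be $(\rho,\Delta,\eps)$-separated with balance parameter $\beta$, where
$\rho\ge24\Delta/\eps^2+12\beta\Delta/\eps$. Then Algorithm~\ref{alg:general}
returns $C_1,\dots,C_k$. It can be implemented in time $O(n^2(kd+\log n))$.
\end{theorem}

Here and in the next section, given $r>0$, we put
$B_i=\{x\in C_i:\norm{x-\mu_i}<r/2\}$. This set is a clique of $G_r$, and
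Lemma~\ref{lem:sep}(b) with Markov's inequality gives
\begin{equation}\label{eq:markov}
|C_i\setminus B_i|\le\frac{6\Delta}{\eps r}\,|C_i| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $r$ to be the least distance between points of different clusters. Every
component of $G_r$ then lies within one cluster, and $r\ge\rho$ by
Lemma~\ref{lem:sep}(a). Put $m=\min_i|C_i|$. By~\eqref{eq:markov},
$|C_i\setminus B_i|\le|C_i|/(2\beta)<m/2$. So the component $K_i$ containing $B_i$
has more than $|C_i|/2\ge m/2$ points, and every other component within $C_i$ has
fewer than $m/2$. The $k$ largest components are therefore $K_1,\dots,K_k$. By
Lemma~\ref{lem:sep}(b), the mean $a_i$ of $K_i$ satisfies
\[
\norm{a_i-\mu_i}\le\frac1{|K_i|}\sum_{x\in C_i}\norm{x-\mu_i}
<\frac{6\Delta}{\eps}\le\frac{\eps\rho}4 .
\]
By Lemma~\ref{lem:sep}(c), this value of $r$ produces the optimal clustering.

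For the running time, proceed as in~\cite{DVW}. Compute and sort all distances in
time $O(n^2(d+\log n))$, and insert the edges in that order, relabeling the
vertices whenever two components merge. There are fewer than $n$ merges, so at most
$n$ different partitions into components occur. Each is processed in time
$O(nkd+n\log n)$.
\end{proof}

\section{Robust $k$-means}\label{sec:robust}

Suppose now that the input is $X\cup Z$, where $Z$ is an arbitrary unknown set of
at most $\eta n$ further points. The clusters and their means still refer to $X$
alone. Put $w_{\min}=\min_i|C_i|/n$ and $w_{\max}=\max_i|C_i|/n$, and assume
$\eta<w_{\min}$.

\begin{algorithm}[\cite{DVW}]\label{alg:robust}
Input: $X\cup Z$, $k$, and thresholds $r,t$.
\begin{enumerate}
\item Build $G_r$ on $X\cup Z$, and delete the vertices whose degree in $G_r$ is
less than $t$.
\item Compute the means $a_1,\dots,a_k$ of the $k$ largest remaining components, and
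assign every input point to the nearest $a_i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:robust}
Let $X$ be $(\rho,\Delta,\eps)$-separated with
\[
\rho>\frac{72\Delta}{\eps^2}\cdot\frac{w_{\max}+\eta}{w_{\min}-\eta}.
\]
With $r=\eps\rho/6$ and $t=(w_{\min}+\eta)n/2-1$, Algorithm~\ref{alg:robust} returns
a clustering whose restriction to $X$ is $C_1,\dots,C_k$. It runs in time
$O(n^2d)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:markov}, $|C_i\setminus B_i|<(w_{\min}-\eta)n/2$. Hence
\[
|B_i|>t+1>|C_i\setminus B_i|+|Z| .
\]
By the first inequality, every vertex of the clique $B_i$ survives the deletion.

Let $y$ be any surviving vertex. The set consisting of $y$ and its neighbors in
$G_r$ has diameter less than $2r<\rho$, so by Lemma~\ref{lem:sep}(a) it lies in
$C_i\cup Z$ for some $i$. It has at least $t+1$ points, so by the second inequality
it meets $B_i$. Thus $y$ lies in the component of $B_i$, and
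$\norm{y-\mu_i}<3r/2$.

The open balls of radius $3r/2=\eps\rho/4$ about the means are at least $\rho-3r>r$
apart, so no edge joins two of them. Exactly $k$ components therefore remain, one
in each ball. By convexity each ball contains the mean of its component, and
Lemma~\ref{lem:sep}(c) shows that all of $X$ is assigned correctly. The input has
at most $2n$ points and $k\le n$, so both steps take time $O(n^2d)$.
\end{proof}

\end{document}
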